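\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage[margin = 1.3in]{geometry}
\usepackage{natbib}
\usepackage{bm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\indist}{\overset{d}{\rightarrow}}
\newcommand{\inprob}{\overset{P}{\rightarrow}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ukm}{U_{n,k,m}}
\newcommand{\uk}{U_{n,k}}
\newcommand{\xs}{\bm{x}^*}
\newcommand{\ii}{\bm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Classifying the Limiting Distributions of \\ Random Forest Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines which distributions can arise as limits of standardized random forest predictions when nothing is assumed about the number or distribution of the features. Trees are built on subsamples of size $k$ from $n$ observations, and the response is bounded with finite Fisher information for location. For $k=o(\sqrt n)$, every shift-equivariant learner that predicts within the range of the responses, including greedy CART, gives asymptotically normal predictions. This threshold is sharp for CART, already in a linear model with four binary features. For $n^{1/2}\ll k\ll n^{2/3}$ and large ensembles, the possible limits are exactly the infinitely divisible laws with mean zero and variance at most one. In general, for $n^{1-1/r}\ll k\ll n^{1-1/(r+1)}$ they are exactly the limits of standardized polynomials of degree at most $r$ in independent normal and Poisson variables, with each Poisson factor counted twice. For $k=n^{1-o(1)}$, every law with mean zero and variance at most one occurs. The constructions rest on a converse to the observation that forests are U-statistics: every bounded U-statistic on a finite space is, up to an error of order $n^{-1/2}$, a prediction of Breiman's forest. Confidence intervals that are uniformly valid below the threshold are also provided.
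\end{abstract}


\section{Introduction}

This paper determines the possible large sample distributions of predictions from bagging and random forests \citep{bagging,rf} when the trees are built on subsamples. \cite{MH} observed that an average of $m$ trees, each built on $k$ of the $n$ observations, is an incomplete U-statistic, and on this basis proposed normal confidence intervals and tests for $k=o(\sqrt n)$. Their framework leaves both the method of building trees and the number of features unrestricted. We ask what is true at that level of generality.

The central limit theorem of Mentch and Hooker does not answer this question. It assumes that the covariance $\zeta_{1,k}$ between two trees with one observation in common does not tend to zero. As \cite{PCM} pointed out, this is impossible when $k\to\infty$ and the trees have bounded variance. Later results are mainly of two kinds. Those of \cite{SCK}, \cite{PCM}, \cite{DR} and \cite{RS} allow general kernels, but assume that $\zeta_{1,k}$ is not too small. \cite{PCM} verify such a bound for linear smoothers, whose weights do not depend on the responses. Results of the second kind, beginning with \cite{WA}, derive the bound for \emph{honest} trees, which do not use the same responses to split and to predict. Wager and Athey work in fixed dimension, with a feature density bounded above and below. Since both kinds of result can allow $k$ to be nearly as large as $n$, it is natural to regard $\sqrt n$ as a limitation of the original proof.

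We show that $\sqrt n$ is the true threshold, and we describe what lies beyond it. Suppose that the response is bounded and has a conditional density with finite Fisher information, and let the problem otherwise vary freely with $n$. Among laws with mean zero and variance at most one, the possible limits of the standardized prediction of a large forest are exactly the following.

\begin{center}
\begin{tabular}{|l|l|}
\hline
Subsample size & Possible limiting distributions \\ \hline
$k\ll n^{1/2}$ & only $\mathcal N(0,1)$ \\
$n^{1/2}\ll k\ll n^{2/3}$ & all infinitely divisible laws \\
$n^{1-1/r}\ll k\ll n^{1-1/(r+1)}$ & limits of standardized polynomials of weight at most $r$ \\
$k=n^{1-o(1)}$, for example $k=n/2$ & all laws \\ \hline
\end{tabular}
\end{center}

\noindent Here $a\ll b$ means $a=o(b)$. The polynomials are in independent normal variables, which have weight one, and Poisson variables, which have weight two. The restrictions in this table apply to any learner whose predictions shift with the responses and stay within their range. Every law in the table is attained by fully grown CART trees.

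Three ideas are involved. First, shift equivariance and the Cram\'er--Rao inequality force the variance of the ensemble to be at least of order $1/n$. Second, in a subsampled average of bounded functions, a normal factor has size at most of order $(k/n)^{1/2}$ and a Poisson factor at most of order $k/n$. A term of weight $r$ is therefore negligible if $(k/n)^r\ll 1/n$. Third, two greedy splits suffice to evaluate an arbitrary function of a fixed fraction of the subsample, so the CART algorithm imposes no further restriction.

Non-normal limits have appeared in related settings. \cite{BY} found them for bagged indicator functions when the resample size is proportional to $n$. For a fixed kernel, degenerate U-statistics converge to Gaussian polynomials \citep{RV,DM}. Products of normal and Poisson variables serve as extremal examples for the inequalities of \cite{GLZ} and \cite{Adamczak}, and \cite{BP} give conditions for the asymptotic independence of U-statistics with normal and Poisson limits. Limits of polynomials in i.i.d.\ variables with a fixed distribution are characterized by \cite{BDMM}, for certain quadratic forms, and by \cite{HMP}. Our proof borrows from this literature the separation of influential coordinates from the rest, and it uses Lindeberg replacement as in \cite{MOO}. To our knowledge, the sharpness of $\sqrt n$ for forests, the classification by weight, and the converse representation are new.

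The remainder of the paper is arranged as follows. Section~\ref{sec:main} states the distributional results. Section~\ref{sec:variance} gives a consistent variance estimator, and Section~\ref{sec:inference} draws the consequences for confidence intervals and tests. Proofs are collected in Appendix A.


\section{Forests as U-statistics and U-statistics as Forests}
\label{sec:main}

Let $Z_i=(\bm X_i,Y_i)\in\mathbb R^d\times\mathbb R$, $i=1,\dots,n$, be i.i.d.\ with distribution $P$ and regression function $F$. A base learner returns a prediction $T=T_{\xs}(Z_1,\dots,Z_k;\omega)$ at the point $\xs$. It is symmetric in the observations, and $\omega$ is an independent randomization parameter. The ensemble prediction $\ukm$ averages $m$ such predictions, each with its own $\omega$ and its own independently and uniformly selected subset of $k$ observations. We write $\uk$ for the complete U-statistic with kernel $h=\E_\omega T$, and put
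\[
\theta_k=\E T,\qquad \zeta_{1,k}=\var\big(\E(T\mid Z_1)\big),\qquad \zeta_{k,k}=\var(T),\qquad s_n^2=\frac{k^2}{n}\zeta_{1,k}+\frac1m\zeta_{k,k}.
\]
Thus $s_n^2$ is the variance used by Mentch and Hooker. All of $k$, $m$, $d$, $P$, $\xs$ and the learner may depend on $n$.

By a \emph{CART tree} we mean the following. At each node, $mtry$ of the $d$ features are selected at random. Among the splits on these features that leave both children nonempty, one with the smallest residual sum of squares is made, with ties broken uniformly at random. A node is terminal if there is no such split, and the prediction is the mean response in the terminal node containing $\xs$. We fix any rule for which $mtry\to\infty$ as $d\to\infty$, such as $d$, $\lceil d/3\rceil$ or $\lceil\sqrt d\,\rceil$, and call the resulting ensemble \emph{Breiman's forest}.

\subsection{Asymptotic Normality}

We begin with one assumption on the data and one on the learner.

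\vspace{3mm}
\noindent \textbf{Condition 1:} \emph{We have $|Y|\le1$, and given $\bm X=\bm x$ the response has a density $p(y\mid\bm x)$ whose square root is absolutely continuous on $\mathbb R$. For a constant $I$ not depending on $n$,}
\[
4\,\E\int\Big(\partial_y\sqrt{p(y\mid\bm X)}\Big)^2dy\le I.
\]

\noindent \textbf{Condition 2:} \emph{The prediction $T$ lies between the smallest and largest responses in the subsample, and adding a constant to all responses adds that constant to $T$.}
\vspace{3mm}

\noindent Condition 1 requires no smoothness of $F$ and nothing of the features. Condition 2 holds for CART trees. Any other learner can be made to satisfy it by centering the responses before fitting, adding their mean back, and clipping the result to their range. Let $d_W$ denote the Wasserstein distance, the largest difference between the expectations of a 1-Lipschitz function.

\begin{theorem}
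\label{thm:clt}
Suppose that $|T|\le1$ and $s_n>0$, and let $\Delta_n=(k/n+1/m)/s_n$. Then
\begin{equation}
\label{eq:be}
d_W\Big(\frac{\ukm-\theta_k}{s_n},\ \mathcal N(0,1)\Big)\le5\Delta_n .
\end{equation}
Under Conditions 1 and 2, $k^2\zeta_{1,k}\ge1/I$ and
\begin{equation}
\label{eq:delta}
\Delta_n\le\sqrt I\,\bigg(\frac{k}{\sqrt n}+\sqrt{\frac km}\bigg).
\end{equation}
In particular, predictions are then asymptotically normal whenever $k=o(\sqrt n)$ and $k=o(m)$.
\end{theorem}

The bound does not involve the dimension, the prediction point or the splitting rule. Boundedness of the response matters only up to a logarithm. If $Y$ instead has exponential tails, uniformly in $n$, then the distance in (\ref{eq:be}) is at most a constant times $\log n$ times the right side of (\ref{eq:delta}). This covers a bounded regression function with normal errors.

The next result shows that $o(\sqrt n)$ cannot be replaced by $O(\sqrt n)$, even for one fixed distribution. Let
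\[
\bm v_0=(1,1,1,1),\quad \bm v_1=(1,1,-1,-1),\quad \bm v_2=(1,-1,1,-1),\quad \xs=(1,-1,-1,1).
\]

\begin{theorem}
\label{thm:four}
Let $\bm X$ be uniform on $\{\pm\bm v_0,\pm\bm v_1,\pm\bm v_2\}$ and let $Y=(X_1+X_2+X_3+X_4)/8+\epsilon$. Here $\epsilon$ is independent of $\bm X$, symmetric and bounded by $1/2$, with variance $\tau^2$ and finite Fisher information. Use CART trees with $mtry=4$, and let $k\to\infty$, $k=o(n)$ and $m/n\to\infty$. Then $\theta_k=F(\xs)=0$ and
\[
\ukm=\tau\sqrt{\frac3n}\;G_{0,n}+\frac{k}{\pi n}\,G_{1,n}G_{2,n}+o_{L^2}\Big(\frac1{\sqrt n}+\frac kn\Big),
\]
where $(G_{0,n},G_{1,n},G_{2,n})$ converges in distribution to three independent standard normal variables. The prediction is asymptotically normal if and only if $k=o(\sqrt n)$.
\end{theorem}

The forest in this example is exactly unbiased. Normality fails because the four features compete equally for the first split, and no single observation affects the probability that $\xs$ is sent to either side.

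\subsection{U-statistics as Random Forests}

One might hope that the structure of CART at least restricts which non-normal behavior can occur. The following converse shows that it gives essentially no restriction.

\begin{theorem}
\label{thm:converse}
For each $\alpha\in(0,1/4]$ there are constants $I$ and $C$ with the following property. Let $k\le n$ and $1\le\ell\le\alpha k/2$, let $Q$ be a distribution on a finite set $\mathcal W$, and let $\phi:\mathcal W^\ell\to[-1/2,1/2]$ be symmetric. Then there are a regression problem with binary features satisfying Condition 1 and a set $\mathcal X^*$ with $P(\bm X\in\mathcal X^*)\ge1-3\alpha$ such that
\begin{enumerate}[(i)]
\item each observation independently, with probability $\alpha$, carries a mark with distribution $Q$;
\item at every $\xs\in\mathcal X^*$, Breiman's forest satisfies
\[
\E(\uk-V_n)^2\le C\big(n^{-1}+e^{-k/C}\big),
\]
where $V_n$ is the complete U-statistic with kernel $\phi$ computed from the marks, and $V_n=0$ if there are fewer than $\ell$ marks.
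\end{enumerate}
\end{theorem}

Note that the constants do not depend on the kernel or its order. Note also that, while the point $\xs$ in Theorem~\ref{thm:four} lies outside the support of the features, Theorem~\ref{thm:converse} applies to an arbitrarily large fraction of the points drawn from the feature distribution itself.

\subsection{The Limiting Distributions}

Consider polynomials in finitely many independent normal and Poisson variables with arbitrary parameters. The \emph{weight} of a monomial is its degree in the normal variables plus twice its degree in the Poisson variables. The weight of a polynomial is the largest weight of its monomials. Let $\cL_r$ be the closure, under convergence in distribution, of the laws of polynomials with weight at most $r$, mean zero and variance one. Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $r\ge1$ be an integer, let $m/n\to\infty$, and put $S_n=(\ukm-\theta_k)/\sqrt{\var(\ukm)}$.
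\begin{enumerate}[(i)]
\item If $k\ll n^{1-1/(r+1)}$ and Conditions 1 and 2 hold, then every subsequential limiting distribution of $S_n$ belongs to $\cL_r$.
\item If $k\gg n^{1-1/r}$, then for every $\mu\in\cL_r$ and $\alpha\in(0,1/4]$ there is a sequence of regression problems with binary features, satisfying Condition 1, for which Breiman's forest has $S_n\indist\mu$. The convergence is uniform over a set of prediction points of probability at least $1-3\alpha$.
\end{enumerate}
Hence for $n^{1-1/r}\ll k\ll n^{1-1/(r+1)}$, the set of possible limits is exactly $\cL_r$. This holds both for Breiman's forest and for the class of all learners satisfying Condition 2.
\end{theorem}

The classes $\cL_r$ are described further below. Let $\cL_\infty$ be the set of all laws with mean zero and variance at most one, which contains every limit of standardized random variables.

\begin{proposition}
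\label{prop:classes}
\begin{enumerate}[(i)]
\item $\cL_1=\{\mathcal N(0,1)\}$.
\item $\cL_2$ is the set of infinitely divisible laws in $\cL_\infty$, and $\cL_3$ is strictly larger.
\item The union of the $\cL_r$ is dense in $\cL_\infty$, but no $\cL_r$ with $r$ finite contains the uniform law on $\{-1,1\}$. Hence $\cL_r\ne\cL_{r+1}$ for infinitely many $r$.
\end{enumerate}
\end{proposition}

When $k=n^{1-o(1)}$, part \emph{(ii)} of Theorem~\ref{thm:main} applies for every $r$. A diagonal argument then shows that every law in $\cL_\infty$ is a limit for Breiman's forest, which completes the table in the introduction.


\section{Estimating the Variance}
\label{sec:variance}

To use Theorem~\ref{thm:clt} we need an estimate of $s_n$ with vanishing \emph{relative} error. Algorithm~\ref{algo:blocks} provides one. It is the classical method of batching, and is related to the grouped subsampling of \cite{SL}, \cite{MH} and \cite{ATW}. \cite{RL} recently obtained inexpensive intervals by a different method for $k=o(n^{1/4})$. What Theorem~\ref{thm:clt} adds is validity up to the threshold with no assumption on $\zeta_{1,k}$.

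\begin{algorithm}
\begin{algorithmic}
\STATE Divide the training set into $b$ disjoint blocks of size $\lfloor n/b\rfloor$
\FOR {$j$ in 1 to $b$}
\STATE Build $\lfloor m/b\rfloor$ trees on random subsamples of size $k$ from block $j$
\STATE Let $U^{(j)}$ be their average prediction at $\xs$
\ENDFOR
\STATE Return $\bar U=b^{-1}\sum_jU^{(j)}$ and $\hat s_n^2=\{b(b-1)\}^{-1}\sum_j(U^{(j)}-\bar U)^2$
\end{algorithmic}
\caption{Block Variance Estimation}
\label{algo:blocks}
\end{algorithm}

\begin{proposition}
\label{prop:var}
If $|T|\le1$, $b\to\infty$ and $b\Delta_n^2\to0$, then $\hat s_n/s_n\inprob1$ and $(\bar U-\theta_k)/s_n\indist\mathcal N(0,1)$.
\end{proposition}

Since $\bar U$ has the same limiting distribution as $\ukm$, it may serve as the prediction, in which case no further trees are needed.


\section{Inference Procedures}
\label{sec:inference}

\subsection{Confidence Intervals}

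Let $k=o(\sqrt n)$ and $k=o(m)$, and take $b=\lceil(k^2/n+k/m)^{-1/2}\rceil$. Under Conditions 1 and 2, (\ref{eq:delta}) gives $b\Delta_n^2\to0$, so both $\ukm\pm1.96\,\hat s_n$ and $\bar U\pm1.96\,\hat s_n$ cover $\theta_k$ with asymptotic probability $0.95$. Because our results hold along arbitrary sequences, this convergence is uniform over all dimensions, distributions, prediction points and learners satisfying the two conditions with a given $I$. Since $s_n\ge(nI)^{-1/2}$, the intervals are also valid for $F(\xs)$ whenever $\theta_k-F(\xs)=o(n^{-1/2})$.

Above the threshold, normal intervals can fail in two ways. First, $s_n$ may be of the wrong order: in Theorem~\ref{thm:four} with $k\gg\sqrt n$, the coverage of $\ukm\pm1.96\,s_n$ tends to zero. Second, knowing the exact variance is not enough. If $N$ and $N'$ are independent Poisson variables with mean $1/8$, then the law of $2(N-N')$ belongs to $\cL_2$ and puts mass at least $e^{-1/4}/4>0.19$ outside $[-1.96,1.96]$. Thus for every $k\gg\sqrt n$, the nominal 95\% interval based on the exact variance can have limiting coverage below 81\%.

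\subsection{Tests of Significance}

The tests of Mentch and Hooker are based on differences between predictions. A difference is unchanged by a shift of the responses, so the lower bound on $\zeta_{1,k}$ is lost. However, (\ref{eq:be}) and Proposition~\ref{prop:var} apply to any bounded kernel. If the difference between two bounded base learners has variance bounded away from zero, then $\Delta_n=O(k\sqrt m/n+1/\sqrt m)$. The studentized test that its mean is zero is therefore asymptotically valid provided that
\[
m\to\infty\qquad\text{and}\qquad m=o(n^2/k^2),
\]
with $b\to\infty$ slowly enough. That limiting the number of subsamples can restore normality was shown for fixed $k$ by \cite{CK}, and for $m=o(n/k)$ by \cite{PCM}.

The upper limit on $m$ has the right order. In the setting of Theorem~\ref{thm:four}, the difference between the predictions at $\xs$ and $-\xs$ has mean zero. If $m\gg n^2/k^2$, it equals
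\begin{equation}
\label{eq:contrast}
\frac{2k}{\pi n}\,G_{1,n}G_{2,n}+o_{L^2}(k/n),
\end{equation}
however slowly $k$ tends to infinity. For such contrasts, adding trees can invalidate a normal test.


\section{Discussion}

This work shows that the subsample size proposed by Mentch and Hooker marks the exact boundary of normal inference for forests when the features are unrestricted. Larger subsamples require assumptions on the problem or changes to the ensemble, because Breiman's algorithm can reproduce the fluctuations of an arbitrary bounded U-statistic. There is no conflict with \cite{WA}, whose assumptions exclude our examples.

Several limitations should be noted. The problems constructed for Theorems~\ref{thm:converse} and \ref{thm:main} change with $n$ and have very many features. They show what can be guaranteed, and do not indicate how often non-normality arises in applications. Our distributions are centered at the expected prediction, and we do not bound the bias. Condition 1 excludes discrete responses, although (\ref{eq:be}) does not. Finally, we have not identified the set of limits when $k$ has exactly the order $n^{1-1/r}$, where Theorem~\ref{thm:main} places it between $\cL_{r-1}$ and $\cL_r$, and we have not shown that $\cL_r\ne\cL_{r+1}$ for every $r$.


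\appendix
\section*{Appendix A.}

This appendix contains the proofs of the results stated above. Throughout, $\rho=k/n$, and $U_n[g]$ denotes the complete U-statistic of $Z_1,\dots,Z_n$ with kernel $g$. We use the Hoeffding decomposition \citep{Lee}. For a symmetric square integrable kernel $h$ of order $k$, let $h_j(z_1,\dots,z_j)$ be its integral against $(\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_j}-P)\otimes P^{k-j}$. Then
\begin{equation}
\label{eq:hoeffding}
U_n[h]-\E h=\sum_{j=1}^k\rho_j\sum_{i_1<\dots<i_j}h_j(Z_{i_1},\dots,Z_{i_j}),\qquad \rho_j=\binom kj\Big/\binom nj\le\rho^j .
\end{equation}
The terms are orthogonal. The term of order $j$ has variance $\rho_jw_j$, where $w_j=\binom kj\E h_j^2$ and $\sum_jw_j=\var(h)$. In particular, the terms of order $j$ and higher have total variance at most $\rho^j\var(h)$.

We begin with two lemmas. The first is an application of the Cram\'er--Rao inequality, which we derive in a form requiring no regularity of the learner.

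\begin{lemma}
\label{lem:floor}
Under Conditions 1 and 2, $k^2\zeta_{1,k}\ge1/I$ and $\zeta_{k,k}\ge1/(kI)$.
\end{lemma}

\noindent{\bf Proof.} Fix $P$ and $h$, let $N\ge k$, and put $v=\var(U_N[h])$. Let $R_t$ be the square root of the joint conditional density of $N$ responses given their features, after each response is shifted by $t>0$. Integrals below are with respect to the law of the features and Lebesgue measure on the responses. Condition 1 and the subadditivity of squared Hellinger distance give $\int(R_t-R_0)^2\le Nt^2I/4$. By Condition 2, under the shifted law $U_N[h]-\theta_k$ has mean $t$ and second moment $v+t^2$. Hence
\[
t=\int(U_N[h]-\theta_k)(R_t+R_0)(R_t-R_0)\le\big(\sqrt{v+t^2}+\sqrt v\big)\frac{t\sqrt{NI}}2 .
\]
Letting $t\to0$ gives $Nv\ge1/I$. By (\ref{eq:hoeffding}), $Nv\to k^2\zeta_{1,k}$ as $N\to\infty$. Finally, $\zeta_{k,k}\ge w_1=k\zeta_{1,k}$. $\blacksquare$

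\vspace{4mm}
The second lemma contains moment bounds of the type given by \cite{GLZ}. Let $\lambda_1,\dots,\lambda_N\in(0,1]$, and give a tuple $\ii=(i_1,\dots,i_j)$ the mass $\lambda(\ii)=\prod_t\lambda_{i_t}$. Norms are $L^2$ norms for these masses. For $B\subseteq\{1,\dots,j\}$, the \emph{section} $f(\ii_B,\cdot)$ is obtained from a function $f$ of $j$ indices by fixing the indices in the positions $B$. If all indices are fixed, its norm is its absolute value.

\begin{lemma}
\label{lem:moments}
Let the vectors $(\xi_{i,1},\dots,\xi_{i,j})$, $i\le N$, be independent, with each $\xi_{i,t}$ a centered Poisson or centered normal variable of variance $\lambda_i$. Let $f$ vanish on tuples with a repeated index, and put $\Phi=\sum_{\ii}f(\ii)\prod_t\xi_{i_t,t}$. Then, with $C$ depending only on $j$,
\begin{enumerate}[(i)]
\item $\E\Phi^2\le C\|f\|^2$;
\item $\E\Phi^4\le CK^2\|f\|^2$, where $K$ is the largest norm of a section of $f$, including $f$ itself;
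\item if $\xi_{i,t}$ is centered Poisson for all $i$ and all $t\in B$, then $\E|\Phi|\le C\sum_{\ii_B}\lambda(\ii_B)\|f(\ii_B,\cdot)\|$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} In the expansion of $\E\Phi^2$, only pairs of tuples that are permutations of each other contribute. Part \emph{(i)} follows from the Cauchy--Schwarz inequality. For \emph{(iii)}, fix $\ii_B$. The product $\prod_{t\in B}\xi_{i_t,t}$ is independent of the sum that multiplies it, and $\E|\xi_{i,t}|\le2\lambda_i$ for $t\in B$. Now apply \emph{(i)} to that sum.

For \emph{(ii)}, expand $\E\Phi^4$ over four tuples. A term vanishes unless each index occurs in two, three or four of the tuples, and each index $i$ then contributes a moment of absolute value at most $4\lambda_i$. There are boundedly many patterns of coincidences. For each pattern we must bound the sum, weighted by the masses, of a product of four copies of $|f|$. We use the inequality of \cite{Finner}: on a product space, if each variable occurs in exactly $q$ of the nonnegative functions $g_t$, then $\int\prod_tg_t\le\prod_t\|g_t\|_{L^q}$, with each norm taken over the variables of that function.

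Summing over the indices that occur twice, with $q=2$, gives at most a product $g_1g_2g_3g_4$ of section norms. This is at most $K^{4/3}\prod_tg_t^{2/3}$. Summing next over the indices that occur three times, with $q=3$, gives at most $K^{4/3}\prod_t\tilde g_t^{2/3}$, where the $\tilde g_t$ are section norms in which only the indices occurring four times are fixed. This is at most $K^2\prod_t\tilde g_t^{1/2}$. Summing over the remaining indices, with $q=4$, gives at most $K^2\|f\|^2$. $\blacksquare$


\subsection*{Proof of Theorem~\ref{thm:clt}}

We use the following consequence of the mean central limit theorem of \cite{Goldstein}: a sum of i.i.d.\ centered variables bounded by $a$ is within Wasserstein distance $a$ of the centered normal law with the same variance.

Write $\zeta=\zeta_{k,k}\le1$, and let $G$ be a standard normal variable independent of everything else. Given the data, $\ukm-\uk$ is a sum of $m$ i.i.d.\ centered variables bounded by $2/m$. Its conditional variance is $\hat\zeta/m$, where
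\[
\hat\zeta=U_n\big[\E_\omega(T-\theta_k)^2\big]-(\uk-\theta_k)^2 .
\]
Replacing $\ukm-\uk$ by $(\hat\zeta/m)^{1/2}G$ therefore moves the law of $\ukm$ by at most $2/m$. The kernel in the last display has mean $\zeta$ and variance at most $4\zeta$, so
\[
\E|\hat\zeta-\zeta|\le2\sqrt{\rho\zeta}+\rho\zeta\le3\sqrt{\rho\zeta},\qquad\text{and hence}\qquad\E\big|\hat\zeta^{1/2}-\zeta^{1/2}\big|\le3\sqrt\rho .
\]
Replacing $\hat\zeta$ by $\zeta$ thus costs at most $3\sqrt{\rho/m}\le\frac32(\rho+1/m)$. By (\ref{eq:hoeffding}), replacing $\uk-\theta_k$ by $\rho\sum_ih_1(Z_i)$ costs at most $\rho$. Replacing this sum by a normal variable with variance $k^2\zeta_{1,k}/n$, independent of $G$, costs at most $2\rho$. The total is at most $5(\rho+1/m)$, which proves (\ref{eq:be}). By Lemma~\ref{lem:floor}, $s_n^2\ge1/(nI)$ and $s_n^2\ge1/(kmI)$, which gives (\ref{eq:delta}). $\blacksquare$

\vspace{3mm}
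For responses with exponential tails, Lemma~\ref{lem:floor} is unchanged. Clipping $T$ at $\pm C\log n$, for a suitable $C$, changes it by at most $n^{-2}$ in $L^2$, and so changes $\ukm$, $\theta_k$ and $s_n$ by $O(n^{-2})$. Applying (\ref{eq:be}) to the clipped and rescaled kernel proves the remark following the theorem.

We also record that, since $\var(\ukm)=\zeta_{k,k}/m+(1-1/m)\var(\uk)$, for $|T|\le1$ we have
\begin{equation}
\label{eq:varratio}
|\var(\ukm)-s_n^2|\le\rho^2+\rho/m\le\Delta_n^2s_n^2 .
\end{equation}


\subsection*{Proof of Theorem~\ref{thm:four}}

Index the four features by $c=(c_1,c_2)\in\{-1,1\}^2$, so that the coordinates of $\bm v_0,\bm v_1,\bm v_2,\xs$ at $c$ are $1,c_1,c_2,c_1c_2$. Define the bounded, centered, orthonormal functions
\begin{align*}
e_t(Z)&=\sqrt3\,\tau^{-1}\epsilon\,\big(\one\{\bm X=\bm v_t\}-\one\{\bm X=-\bm v_t\}\big),\qquad t=1,2,\\
e_0(Z)&=\sqrt3\,\tau^{-1}\epsilon\,\big(\one\{\bm X=\bm v_0\}+\one\{\bm X=-\bm v_0\}\big),\\
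e_3(Z)&=\sqrt3\,\tau^{-1}\epsilon\,\big(\one\{\bm X=\bm v_0\}-\one\{\bm X=-\bm v_0\}\big).
\end{align*}
Put $u_t=k^{-1/2}\sum_{i\le k}e_t(Z_i)$ and $G_{t,n}=n^{-1/2}\sum_{i\le n}e_t(Z_i)$.

\vspace{2mm}
\noindent\emph{The tree.} Let $a_c$, $b_c$ and $\bar Y$ be the means of $X_cY$, $X_c$ and $Y$ over $Z_1,\dots,Z_k$. Splitting the root on feature $c$ reduces the sum of squares by $k(a_c-b_c\bar Y)^2/(1-b_c^2)$. Both $b_c$ and $\bar Y$ are $O_P(k^{-1/2})$, so this equals $k\{a_c+O_P(1/k)\}^2$. Moreover,
\[
a_c=a+\tau(3k)^{-1/2}(c_1u_1+c_2u_2),
\]
where $a\inprob1/6$ does not depend on $c$. The selected feature $\hat c$ therefore equals $(\sgn u_1,\sgn u_2)$ with probability tending to one. Let $\kappa=\hat c_1\hat c_2$, with $\kappa=0$ if the root is terminal.

The child containing $\xs$ holds the patterns $\kappa\bm v_0$, $\kappa\hat c_1\bm v_1$ and $\kappa\hat c_2\bm v_2$, on which $F$ equals $\kappa/2$, $0$ and $0$. The unique best population split separates the first pattern from the other two. It is made by feature $-\hat c$ and no other, and on this feature $\xs$ agrees with $\kappa\bm v_0$. By Hoeffding's inequality, except with probability exponentially small in $k$, the leaf containing $\xs$ thus consists of the observations with pattern $\kappa\bm v_0$. Their number is $k/6+O_P(\sqrt k)$, and is at least $k/12$ apart from another exponentially small event. It follows that
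\begin{equation}
\label{eq:tree}
T=\frac\kappa2+\frac{R}{\sqrt k},\qquad \kappa=\sgn(u_1u_2)+o_{L^2}(1),\qquad R=\sqrt3\,\tau\big(u_0+\sgn(u_1u_2)u_3\big)+o_{L^2}(1).
\end{equation}

\noindent\emph{Symmetry.} For $t=1,2$, permute the features by changing the sign of $c_t$. This sends $\bm v_t$ to $-\bm v_t$ and $\xs$ to $-\xs$, and fixes the other two vectors $\bm v_{t'}$. It preserves $P$, and applying it to the whole subsample negates $\E_\omega\kappa$. Every possible observation is fixed by at least one of the two permutations. Hence $\E(\kappa\mid Z_1)=0$ exactly. The same permutations show that $\E T_{\xs}=\E T_{-\xs}$, while the symmetry $(\bm X,Y)\mapsto(-\bm X,-Y)$ shows that $\E T_{\xs}=-\E T_{-\xs}$. Thus $\theta_k=0$.

\vspace{2mm}
\noindent\emph{The forest.} A product of monic Hermite polynomials in $u_0,\dots,u_3$ of total degree $j$ differs by $o_P(1)$ from $k^{-j/2}$ times the sum, over distinct indices, of the corresponding products of the $e_t(Z_i)$ \citep{RV}. All moments are bounded, so the difference is also $o_{L^2}(1)$. That sum has Hoeffding order exactly $j$. Now approximate the functions in (\ref{eq:tree}) by their truncated Hermite expansions. By the central limit theorem and uniform integrability, the mean squared errors converge to their values under the normal law, which can be made arbitrarily small. We conclude that, up to $o_{L^2}(1)$, the second order part of $\E_\omega\kappa$ and the first order part of $\E_\omega R$ are
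\[
\frac2{\pi k}\sum_{i\ne i'}e_1(Z_i)e_2(Z_{i'})\qquad\text{and}\qquad\sqrt3\,\tau u_0 .
\]
Since $e_1e_2=0$ and $\rho\to0$, (\ref{eq:hoeffding}) gives
\[
U_n[\E_\omega\kappa]=\frac{2\rho}\pi G_{1,n}G_{2,n}+o_{L^2}(\rho),\qquad k^{-1/2}U_n[\E_\omega R]=\tau\sqrt{\frac3n}\,G_{0,n}+o_{L^2}(n^{-1/2}).
\]
Together with $\E(\ukm-\uk)^2\le1/m$, this proves the expansion. It also shows that $s_n^2\sim3\tau^2/n$. For independent standard normal variables, $a_0G_0+a_1G_1G_2$ has fourth cumulant $6a_1^4$, so it is normal only when $a_1=0$. This gives the final assertion. $\blacksquare$

\vspace{3mm}
To obtain (\ref{eq:contrast}), note that $\E_\omega(T_{\xs}-T_{-\xs})$ is also negated by both permutations, so that its mean and first order part vanish. It equals $\sgn(u_1u_2)+o_{L^2}(1)$, and the argument used for $\kappa$ applies.


\subsection*{Proof of Theorem~\ref{thm:converse}}

The idea is to make the feature selected at the root identify the marked observations in the subsample. That feature sends $\xs$ to the high side with a probability that encodes the kernel. A second split then places $\xs$ in a large leaf that cannot be divided further.

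\vspace{2mm}
\noindent\emph{The responses.} Let $J\ge2k^2n$ be an integer. Each observation has a \emph{type}, belonging to one of four classes.

\begin{center}
\begin{tabular}{|l|l|c|c|}
\hline
Class & Types & Probability & Mean response \\ \hline
upper anchor & $a_+$ & $\alpha$ & $3/4$ \\
marked & $\mathcal M=\mathcal W\times\{1,\dots,J\}$ & $\alpha$ & $3/4-\delta$ \\
ordinary & $\mathcal O=\{1,\dots,J\}$ & $1-3\alpha$ & $-3/4+\delta$ \\
lower anchor & $a_-$ & $\alpha$ & $-3/4$ \\ \hline
\end{tabular}
\end{center}

\noindent A marked type consists of a mark drawn from $Q$ and an independent uniform label. Ordinary types are uniform on $\mathcal O$. The error is $\delta^2$ times an independent variable with density $\cos^2(\pi y/2)$ on $[-1,1]$, where the small constant $\delta$ depends only on $\alpha$. The features will be functions of the type, so Condition 1 holds with $I=\pi^2/\delta^4$.

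\vspace{2mm}
\noindent\emph{The features.} For $S\subseteq\mathcal M$, let $V(S)$ be the U-statistic with kernel $\phi$ computed from the marks of the types in $S$, or zero if $|S|<\ell$. Put $q_S=\frac12+\frac23V(S)\in[\frac16,\frac56]$. For a parameter $t>0$, consider the following functions of the type, each with a positive frequency.
\begin{enumerate}[(A)]
\item For $S\subseteq\mathcal M$ and $D\subseteq\mathcal O$, the indicator of $\{a_+\}\cup S\cup D$, with frequency $t^{k+1+|S|}q_S^{|D|}(1-q_S)^{J-|D|}$.
\item The indicator of $\mathcal M$, with frequency $1$.
\item For $D\subseteq\mathcal O$, the indicator of $D$, with frequency $t^{|D|}$.
\end{enumerate}
The feature vector contains copies of these finitely many functions, in proportions that converge to the normalized frequencies as $d\to\infty$. We let $d\to\infty$ first and then $t\to0$. Let $\mathcal X^*$ be the set of feature vectors of ordinary types, and fix $\xs\in\mathcal X^*$, of type $j^*$.

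\vspace{2mm}
\noindent\emph{The best partitions.} Let $\mathcal G$ be the event that each class has at least $\alpha k/2$ members in the subsample, no marked type is repeated, and $j^*$ does not occur. This event depends only on the types, and $P(\mathcal G^c)\le4e^{-\alpha k/8}+1/n$.

Suppose that the $N$ responses in a node form two groups, each of size at least $\alpha N/2$, lying in two intervals of length $w$ separated by a gap of at least $g$. We claim that if $w^2<\alpha g^2/8$, then separating the groups is the unique partition into two parts with the smallest residual sum of squares. This partition has sum of squares at most $Nw^2/4$. In an optimal partition, each interval must therefore be within $g/4$ of one of the two means, since otherwise the sum of squares is at least $\alpha Ng^2/32$. As $w<g/2$, every response is strictly closer to the mean near its own interval than to the other mean. An optimal partition assigns each response to the nearer mean, and the claim follows.

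On $\mathcal G$, and for small $\delta$, the claim applies at the root with $w=\delta+2\delta^2$ and $g=1$. The best partition separates the upper anchor and marked classes from the other two. The claim then applies in each child with $w=2\delta^2$ and $g=\delta-2\delta^2$, and there the best partition separates the anchor from the other class.

\vspace{2mm}
\noindent\emph{The tree.} Suppose that some function in the list induces the best partition of a node. Since $mtry\to\infty$, a copy of it is among the candidates with probability tending to one. By symmetry, the selected feature is then uniform among all features inducing that partition. In the limit $d\to\infty$, each such function is thus selected with probability proportional to its frequency. As $t\to0$, only those with the smallest power of $t$ remain.

Let $S_0$ and $D_0$ be the sets of marked and ordinary types in the subsample, and assume $\mathcal G$.
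\begin{itemize}
\item At the root, the best partition is induced exactly by the functions (A) with $S\supseteq S_0$ and $D\cap D_0=\emptyset$. In the limit $S=S_0$, and $j^*\in D$ with probability $q_{S_0}$. So $\xs$ goes to the upper child with this probability.
\item In the upper child, the best partition is induced by (B) and by some functions (A). In the limit (B) is selected, and $\xs$ goes with $a_+$.
\item In the lower child, it is induced by the functions (A) and (C) with $D\supseteq D_0$. Since $|D_0|\le k$, in the limit (C) with $D=D_0$ is selected, and $\xs$ goes with $a_-$.
\end{itemize}
The observations in an anchor have identical features, so they form a leaf. There are only finitely many configurations of types, so we may fix $t$ and $d$ such that all the probabilities above are within $1/n$ of their limits. Let $\bar\epsilon_\pm$ be the mean errors in the two anchors. Since $\frac34(2q_{S_0}-1)=V(S_0)$, on $\mathcal G$ we have
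\[
h=V(S_0)+q_{S_0}\bar\epsilon_++(1-q_{S_0})\bar\epsilon_-+O(1/n).
\]

\noindent\emph{The forest.} Let $V_k$ be defined as $V_n$ is, but from the subsample, so that $V_k=V(S_0)$ on $\mathcal G$. Put $R=h-V_k$, which is bounded by $3/2$. Given the types, on $\mathcal G$ the variables $\bar\epsilon_\pm$ have mean zero and variance at most $2/(\alpha k)$. Hence $\E R^2\le C/k$ and $|\E R|\le C(1/n+e^{-\alpha k/8})$, so that
\[
\E\,U_n[R]^2\le\rho\var(R)+(\E R)^2\le C\big(1/n+e^{-\alpha k/8}\big).
\]
Given their number, the marked observations in a random subsample form a uniform subset of all the marked observations. Therefore $U_n[V_k]$ equals $V_n$ times the conditional probability, given the data, that a subsample has at least $\ell$ marks. Thus $\E(U_n[V_k]-V_n)^2\le e^{-\alpha k/8}$. Since $\uk=U_n[V_k]+U_n[R]$, the result follows. $\blacksquare$


\subsection*{Proof of Theorem~\ref{thm:main}}

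We first note that for $r\ge2$, the class $\cL_r$ contains the law of every polynomial with weight at most $r$, mean zero and variance \emph{at most} one. Indeed, the missing variance can be supplied by a multiple of $(N-\lambda)/\sqrt\lambda$, where $N$ is an independent Poisson variable with mean $\lambda$. This term tends to zero in probability as $\lambda\to0$.

\vspace{3mm}
\noindent\emph{(i)} \hspace{4mm} For $r=1$ the result follows from Theorem~\ref{thm:clt} and (\ref{eq:varratio}), so let $r\ge2$. Constants $C$ depend only on $r$. Put $\sigma^2=\var(\uk)$. By Lemma~\ref{lem:floor}, $\sigma^2\ge1/(nI)$, so that both $1/m$ and $\rho^{r+1}$ are $o(\sigma^2)$. By (\ref{eq:hoeffding}),
\begin{equation}
\label{eq:reduced}
S_n=\sum_{j=1}^r\ \sum_{i_1,\dots,i_j\text{ distinct}}f_j(Z_{i_1},\dots,Z_{i_j})+o_{L^2}(1),\qquad f_j=\frac{\rho_jh_j}{j!\,\sigma},
\end{equation}
where $f_j=0$ if $j>k$. With norms taken with respect to products of the measure $nP$, we have $\sum_jj!\|f_j\|^2\to1$.

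\vspace{2mm}
\noindent\emph{Step 1: a bound on sections.} Let $1\le a\le j\le\min(r,k)$ and fix observations $z_1,\dots,z_a$. Integrating the first $a$ arguments of $h$ against the measures $\delta_{z_t}-P$ gives a function of $k-a$ observations that is bounded by $2^a$. Its Hoeffding kernel of order $j-a$ is $h_j(z_1,\dots,z_a,\cdot)$. Hence $\binom{k-a}{j-a}\E h_j(z_1,\dots,z_a,\cdot)^2\le4^a$, and
\[
\|f_j(z_1,\dots,z_a,\cdot)\|^2\le C\rho^{2j}(n/k)^{j-a}/\sigma^2=C\rho^{j+a}/\sigma^2 .
\]
Consequently,
\begin{equation}
\label{eq:sections}
\sup_{z_1,\dots,z_a}\|f_j(z_1,\dots,z_a,\cdot)\|\to0\qquad\text{whenever }j+a>r .
\end{equation}

\noindent\emph{Step 2: reduction to a polynomial in Poisson variables.} The sum of order $j$ in (\ref{eq:reduced}), taken over the first $N$ members of an infinite i.i.d.\ sequence, is a martingale in $N$ with variance proportional to $\binom Nj$. Replacing $n$ by an independent Poisson number $N$ with mean $n$ changes this sum by $o_{L^2}(1)$, because $\E\big|\binom Nj/\binom nj-1\big|\to0$. Since $f_j$ integrates to zero in each argument, the new sum is the multiple Wiener--It\^o integral of $f_j$ for a Poisson process with intensity $nP$. Such integrals of different orders are orthogonal, and for a symmetric kernel $f$ of order $j$ the second moment is $j!\|f\|^2$ \citep[Chapter 12]{LP}.

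Partition the sample space into finitely many cells with $nP$-masses $\lambda_i\in(0,1]$. Replace $f_j$ by its average on each product of distinct cells, and by zero on the other products. Since $P$ has no atoms, the partition can be chosen so that this changes each $f_j$ by $o(1)$ in norm. By Jensen's inequality, (\ref{eq:sections}) is preserved. After rescaling by $1+o(1)$, it suffices to consider
\[
\Phi_n=\sum_{j=1}^r\sum_{\ii}f_j(\ii)\,\xi_{i_1}\cdots\xi_{i_j},\qquad\sum_jj!\|f_j\|^2=1,
\]
where the $\xi_i$ are independent centered Poisson variables with variances $\lambda_i$. The $f_j$ are symmetric, vanish on tuples with a repeated index, and satisfy (\ref{eq:sections}).

This polynomial may have weight $2r$. For each integer $M\ge1$, we will construct a polynomial $\Psi_n$ with weight at most $r$, mean zero and variance at most one, such that for all real $u$,
\begin{equation}
\label{eq:goal}
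\limsup_{n\to\infty}\big|\E e^{\mathrm iu\Phi_n}-\E e^{\mathrm iu\Psi_n}\big|\le C(|u|+|u|^3)/M .
\end{equation}
The error terms below are uniform for $u$ in bounded sets. Letting $M\to\infty$ slowly then shows that every limit of $\Phi_n$ is a limit of laws in $\cL_r$, as required.

\vspace{2mm}
\noindent\emph{Step 3: truncation.} For a tuple $\ii$ of length $a\le r$, define its \emph{influence} $H(\ii)$ by $H(\ii)^2=\sum_{j\ge a}\|f_j(\ii,\cdot)\|^2$. The empty tuple has influence at most one. Summing over tuples $\ii'$ of any fixed length gives
\begin{equation}
\label{eq:markov}
\sum_{\ii'}\lambda(\ii')H(\ii,\ii')^2\le H(\ii)^2 .
\end{equation}
In particular, the tuples of a given length with $H>M$ have total mass at most $M^{-2}$. Set $f_j(\ii)$ to zero whenever some subtuple $\ii_B$ has $H(\ii_B)>M$. Group the deleted terms according to the first such $B$ in a fixed ordering of the subsets. By Lemma~\ref{lem:moments}\emph{(iii)} and the Cauchy--Schwarz inequality, the deletion changes $\Phi_n$ by at most $C/M$ in $L^1$.

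From now on $f_j$ and $H$ refer to the truncated kernels. These are symmetric and satisfy (\ref{eq:sections}) and (\ref{eq:markov}), and now $H\le M$ everywhere.

\vspace{2mm}
\noindent\emph{Step 4: the influential positions.} For $\varepsilon\in(0,1]$, let $A_\varepsilon(\ii)$ be the union of the sets of positions $B$ for which $H(\ii_B)\ge\varepsilon$. Call a tuple \emph{$\varepsilon$-covered} if this union contains all of its positions. The subtuple of $\ii$ in the positions $A_\varepsilon(\ii)$ is always $\varepsilon$-covered.

By (\ref{eq:markov}), for any fixed $\ii$, the tuples $\ii'$ of a given length with $H(\ii,\ii')\ge\varepsilon$ have total mass at most $(M/\varepsilon)^2$. A covered tuple is a union of at most $r$ subtuples of influence at least $\varepsilon$, whose positions can be chosen in boundedly many ways. Sum over the new indices in each of these subtuples in turn, beginning with the last. This shows that the $\varepsilon$-covered tuples of any given length have total mass at most
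\[
L(\varepsilon)=C(M/\varepsilon)^{2r},\qquad\text{where we take }C\ge1.
\]

Define $\varepsilon_1=1$ and $\varepsilon_{q+1}=\min\{\varepsilon_q,\,M^{-2}L(\varepsilon_q)^{-3/4}\}$. These numbers do not depend on $n$. For each tuple, the sets $A_{\varepsilon_q}(\ii)$ increase with $q$, and so change at most $r$ times. Hence for some $q\le M^2$,
\[
\sum_j\big\|f_j\one\{A_{\varepsilon_q}\ne A_{\varepsilon_{q+1}}\}\big\|^2\le r/M^2 .
\]
Deleting these terms costs at most $C/M$ in $L^2$. Write $L=L(\varepsilon_q)$, which is bounded in $n$, and $\varepsilon'=\varepsilon_{q+1}$. What remains of $f_j$ is the sum over $A\subseteq\{1,\dots,j\}$ of
\[
f_{j,A}=f_j\one\{A_{\varepsilon_q}=A_{\varepsilon_{q+1}}=A\}.
\]
These kernels have two properties.
\begin{enumerate}[(a)]
\item $f_{j,A}(\ii)=0$ unless $\ii_A$ belongs to a set of total mass at most $L$.
\item If $B\not\subseteq A$, then $\|f_{j,A}(\ii_B,\cdot)\|\le\varepsilon'$. Indeed, this section vanishes unless $H(\ii_B)<\varepsilon'$, and its norm is at most $H(\ii_B)$.
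\end{enumerate}
By (a) and (\ref{eq:sections}), $\|f_{j,A}\|\to0$ when $j+|A|>r$, so we delete these terms as well. Define
\[
\Psi(x,y)=\sum_{j,A:\ j+|A|\le r}\ \sum_{\ii}f_{j,A}(\ii)\prod_{t\in A}x_{i_t}\prod_{t\notin A}y_{i_t}.
\]
We have shown that $\E|\Phi_n-\Psi(\xi,\xi)|\le C/M+o(1)$.

Let the $\gamma_i$ be independent $\mathcal N(0,\lambda_i)$ variables, independent of $\xi$, and put $\Psi_n=\Psi(\xi,\gamma)$. Its monomials have weight $2|A|+(j-|A|)\le r$. The indices that occupy the positions $A_\varepsilon(\ii)$ do not depend on the ordering of $\ii$. Each retained set of indices therefore contributes a single monomial, with the same coefficient as in $\Phi_n$. These monomials are orthogonal, so $\Psi_n$ has mean zero and variance at most one.

\vspace{2mm}
\noindent\emph{Step 5: replacement.} We pass from $\Psi(\xi,\xi)$ to $\Psi(\xi,\gamma)$ by changing one coordinate of the second argument at a time. At step $i$ the polynomial has the form $R_i+\xi_iJ_i+y_iD_i$, where $(R_i,J_i,D_i)$ is independent of $(\xi_i,\gamma_i)$.

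The variable $D_i$ is a sum of boundedly many forms as in Lemma~\ref{lem:moments}. Their kernels are obtained from the $f_{j,A}$ by fixing the index $i$ in a position outside $A$. By (b), all of their sections have norm at most $\varepsilon'$. Hence
\[
\sum_i\lambda_i\E D_i^2\le C,\qquad\sum_i\lambda_i\E D_i^4\le C\varepsilon'^2 .
\]
The kernels of $J_i$ are obtained by fixing $i$ in a position $t\in A$. Lemma~\ref{lem:moments}\emph{(iii)} with $B=A\setminus\{t\}$, followed by (a) and the Cauchy--Schwarz inequality, gives
\[
\sum_i\lambda_i\E|J_i|\le C\sum_{j,A}\sum_{\ii_A}\lambda(\ii_A)\|f_{j,A}(\ii_A,\cdot)\|\le CL^{1/2}.
\]

Let $\psi(v)=e^{\mathrm iv}-1-\mathrm iv$, so that $\E e^{\mathrm iv\xi_i}=e^{\lambda_i\psi(v)}$. Condition on $(R_i,J_i,D_i)$ and use the fact that the exponential is 1-Lipschitz on the left half plane. Step $i$ then changes the characteristic function at $u$ by at most
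\[
\lambda_i\,\E\big|\psi(uJ_i+uD_i)-\psi(uJ_i)+u^2D_i^2/2\big| .
\]
Now $\psi(v+w)-\psi(v)-\psi(w)=(e^{\mathrm iv}-1)(e^{\mathrm iw}-1)$ and $|\psi(w)+w^2/2|\le|w|^3/6$. The total change is therefore at most $C(|u|+|u|^3)$ times
\[
\sum_i\lambda_i\E|D_i|^3+\sum_i\lambda_i\E\big(|D_i|\min(|J_i|,1)\big).
\]
By H\"older's inequality, the first sum is at most $C\varepsilon'$ and the second is at most
\[
\Big(\sum_i\lambda_i\E D_i^4\Big)^{1/4}\Big(\sum_i\lambda_i\E|J_i|\Big)^{3/4}\le C\varepsilon'^{1/2}L^{3/8}.
\]
Both are at most $C/M$ by the choice of $\varepsilon'$. This proves (\ref{eq:goal}). $\square$

\vspace{5mm}
\noindent\emph{(ii)} \hspace{4mm} For $r=1$, take a constant feature and a fixed response distribution. Then $\uk$ is the sample mean and the Monte Carlo error is negligible. Now let $r\ge2$. The constant $I$ in Theorem~\ref{thm:converse} depends only on $\alpha$, so by a diagonal argument it suffices to treat a dense subset of $\cL_r$.

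Write a centered normal or Poisson variable as a sum of many i.i.d.\ pieces of the same kind. The elementary symmetric polynomial of degree $a$ in the pieces converges in $L^2$ to a nonzero multiple of the Hermite or Charlier polynomial of degree $a$ in the original variable. This is the usual construction of multiple Wiener--It\^o integrals. Every polynomial of weight at most $r$ is therefore an $L^2$ limit of multilinear polynomials of weight at most $r$. We may thus assume that $\mu$ is the law of
\[
\Xi=\sum_A\beta_A\prod_{v\in A}\xi_v,\qquad\E\,\Xi^2=1 .
\]
Here the $\xi_v$ are finitely many independent variables, each either standard normal, with weight $w(v)=1$, or centered Poisson with variance $\lambda_v$ and weight $w(v)=2$. The sets $A$ are nonempty and satisfy $w(A)=\sum_{v\in A}w(v)\le r$.

Put $\ell_0=\lfloor r^{-1}\min(\alpha k/2,\,n/\log n)\rfloor$, $\ell=r\ell_0$ and $\nu=\ell_0/n$. Then $\nu\to0$ and $n\nu^r\to\infty$. A mark is a vector $W=(W_v)$ with independent coordinates. For each $v$ we define a function $e_v$ of one mark and a function $g_v$ of $\ell_0$ marks.
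\begin{itemize}
\item If $\xi_v$ is normal, let $W_v$ be a uniform sign, $e_v=W_v/\sqrt{\alpha n}$, and $g_v=\sgn\sum_iW_{i,v}$, with $\sgn0=0$.
\item If $\xi_v$ is Poisson, let $W_v$ be Bernoulli with mean $\lambda_v/(\alpha n)$, $e_v=W_v-\E W_v$, and let $g_v$ be $\one\{\sum_iW_{i,v}>0\}$ minus its mean.
\end{itemize}
In both cases $g_v$ is centered and bounded by one, and its first Hoeffding kernel has the form $c_ve_v$. In the first case $c_v=\sqrt{\alpha n}\,\E|\sum_iW_{i,v}|/\ell_0$, and in the second $c_v=(1-\E W_v)^{\ell_0-1}$. Thus in both cases
\[
c_v\asymp\nu^{w(v)/2-1},\qquad\var(g_v)=O(\nu^{w(v)-1}).
\]

For $A=\{v_1,\dots,v_j\}$, evaluate $g_{v_1},\dots,g_{v_j}$ on disjoint groups of $\ell_0$ among $\ell$ marks, multiply them, and symmetrize. Call the resulting kernel $g_A$, and put
\[
\kappa_A=(\nu/\alpha)^j\prod_{v\in A}c_v\asymp\nu^{w(A)/2}.
\]
Consider the U-statistic with kernel $g_A$ on $N$ marks, where $|N-\alpha n|\le n^{2/3}$. Its Hoeffding terms of order less than $j$ vanish. Those of order greater than $j$ have total variance at most
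\[
(\ell/N)^{j+1}\prod_{v\in A}\var(g_v)=O(\nu^{w(A)+1})=o(\kappa_A^2).
\]
The term of order $j$ is
\[
\kappa_A(1+o(1))\sum_{i_1,\dots,i_j\text{ distinct}}e_{v_1}(W_{i_1})\cdots e_{v_j}(W_{i_j}).
\]
Because the coordinates of a mark are independent, the summands remain orthogonal when repeated indices are allowed. Each has variance $O(n^{-j})$, and there are $O(n^{j-1})$ tuples with a repetition. The sum therefore equals $\prod_{v\in A}\sum_{i\le N}e_v(W_i)+o_{L^2}(1)$. The sums $\sum_{i\le N}e_v(W_i)$ are independent for different $v$, and they converge to the $\xi_v$ in distribution and in variance.

Now let $\phi=c\,\nu^{r/2}\sum_A\beta_Ag_A/\kappa_A$. Since $w(A)\le r$, we have $|\phi|\le1/2$ for a small constant $c>0$. The number of marks in the sample lies in the stated range except with probability $O(e^{-2n^{1/3}})$, which is $o(\nu^r)$. Hence $V_n/(c\nu^{r/2})$ has mean zero, has variance tending to one, and converges in distribution to $\Xi$. By Theorem~\ref{thm:converse}, uniformly over $\xs\in\mathcal X^*$,
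\[
\E(\ukm-V_n)^2=O\big(1/n+e^{-k/C}+1/m\big)=o(\nu^r).
\]
It follows that $S_n\indist\mu$. $\blacksquare$


\subsection*{Proof of Proposition~\ref{prop:classes}}

Part \emph{(i)} is immediate. Every $\cL_r$ is contained in $\cL_\infty$, by uniform integrability and Fatou's lemma.

\vspace{2mm}
\noindent\emph{(ii)} \hspace{4mm} After a rotation of the normal variables, a polynomial of weight at most two is a constant plus a sum of independent terms. Each term is a multiple of a normal variable, a Poisson variable or a possibly noncentral $\chi^2_1$ variable. These are infinitely divisible, and so are limits of their sums. Conversely, by Kolmogorov's formula, an infinitely divisible law in $\cL_\infty$ has log characteristic function $\int(e^{\mathrm iux}-1-\mathrm iux)x^{-2}K(dx)$, where $K$ has mass at most one. Approximating $K$ by finitely supported measures of the same mass gives linear combinations of a normal variable and centered Poisson variables. So the law belongs to $\cL_2$.

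The class $\cL_3$ contains the law of $(G^3-3G)/\sqrt6$ for standard normal $G$, which is known not to be infinitely divisible. To see this, apply the method of stationary phase at the critical points $\pm1$. It gives $\E e^{\mathrm iu(G^3-3G)}=cu^{-1/2}\cos(2u-\pi/4)+o(u^{-1/2})$ as $u\to\infty$, with $c>0$. This real characteristic function changes sign, whereas an infinitely divisible characteristic function has no zeros.

\vspace{2mm}
\noindent\emph{(iii)} \hspace{4mm} Every law in $\cL_\infty$ is the law of a square integrable function of $G$. Truncating its Hermite expansion proves density.

Suppose that polynomials $\Xi_n$ of weight at most $r$ converge in distribution to a uniform sign. Write the vector of variables of $\Xi_n$ as a sum of $2r$ i.i.d.\ vectors $V_1,\dots,V_{2r}$. Then $\Xi_n$ is symmetric in these vectors and is a sum of functions of at most $r$ of them. Let $g=1$ if $\Xi_n\ge0$ and $g=-1$ otherwise, so that $g-\Xi_n\inprob0$. Let $g=\sum_Sg_S$ be the Hoeffding decomposition of $g$ in $V_1,\dots,V_{2r}$. Its components are uniformly bounded.

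The component $g_S$ is a conditional expectation of the iterated difference of $g$ obtained by replacing each $V_i$, $i\in S$, by an independent copy. For $|S|>r$ the same difference of $\Xi_n$ is zero, so $g_S\to0$ in $L^2$. Since $\var(g)\to1$, along a subsequence there is a $q\in\{1,\dots,r\}$ such that the components of order $q$ have norm at least some $c>0$, while all higher components tend to zero.

Let $E=\{1,\dots,2q\}$. The Hoeffding component of $g^2$ on $E$ is then $\sum_{S\subset E,\,|S|=q}g_Sg_{E\setminus S}+o_{L^2}(1)$. By symmetry, $g_S=f(V_S)$ for a single symmetric function $f$. For two such sets $S$ and $S'$, integrating separately over $S\cap S'$ and over $E\setminus(S\cup S')$, which have the same size, gives
\[
\E\big(g_Sg_{E\setminus S}\,g_{S'}g_{E\setminus S'}\big)=\E\Big[\big\{\E(g_Sg_{S'}\mid V_{S\triangle S'})\big\}^2\Big]\ge0 .
\]
For $S=S'$ this is at least $c^4$. So the component of $g^2$ on $E$ does not tend to zero, which contradicts $g^2=1$. $\blacksquare$


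\subsection*{Proof of Proposition~\ref{prop:var}}

Since $s_n^2\le\rho+1/m$, we have $b(\rho+1/m)\le b\Delta_n^2\to0$. The blocks therefore eventually contain more than $k$ observations, and the rounding in Algorithm~\ref{algo:blocks} is negligible. The ensemble on one block has $s_n$ replaced by $\sqrt b\,s_n(1+o(1))$ and $\Delta_n$ replaced by $\sqrt b\,\Delta_n(1+o(1))$. By (\ref{eq:be}) and (\ref{eq:varratio}), the i.i.d.\ centered variables $(U^{(j)}-\theta_k)/(\sqrt b\,s_n)$ converge in distribution to $\mathcal N(0,1)$ and have variance tending to one. Their squares are therefore uniformly integrable. The weak law of large numbers and the Lindeberg--Feller theorem for triangular arrays give the two conclusions. $\blacksquare$


\end{document}
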